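# Uniform Contractivity of Finite-Stage Solution Mappings of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask whether a solution mapping of a strongly monotone, Lipschitz-type equilibrium problem can be made contractive, and not merely quasicontractive, by solving more auxiliary problems. We admit every deterministic measurable rule that reads a bounded number of sections $f(q,\cdot)$ of the bifunction. Estimates must be uniform over all continuous bifunctions with given modulus $\mu$ and Lipschitz-type constants $c_1,c_2$, where $\mu<2\sqrt{c_1c_2}$. For unconstrained problems in an infinite-dimensional separable Hilbert space the answer is negative. If the mappings have a common modulus of continuity on the ball of radius $D$ around the solution, then their worst-case error on that ball is at least $D$. In $\mathbb R^d$ the answer is positive for every closed convex constraint set: $O(d(c/\mu)\log(2d/\delta))$ sections give a contraction with constant $\delta$, where $c=\max\{c_1,c_2\}$.

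**Keywords** Equilibrium problems · Solution mapping · Contraction · Lipschitz-type condition · Resisting oracle

**Mathematics Subject Classification (2010)** 47H09 · 47J25 · 65K10 · 90C33 · 90C60

## 1 Introduction

Throughout, $\mathcal H$ is a separable real Hilbert space, $B(x,r)$ is a closed ball, and $\operatorname{Lip}(g)$ is the Lipschitz constant of $g$. Let $C\subset\mathcal H$ be nonempty, closed and convex. Let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal and be convex in its second argument. The equilibrium problem $\mathrm{EPs}(C,f)$ of Blum and Oettli [4] is:

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge0,\quad\forall y\in C.$$

We study it under strong monotonicity and Mastroeni's Lipschitz-type condition [10]:

$$f(x,y)+f(y,x)\le-\mu\|x-y\|^2,\tag{1.1}$$

$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\tag{1.2}$$

for all $x,y,z\in\mathcal H$. The classical solution mapping is

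$$Sx=\arg\min\Big\{\xi f(x,y)+\tfrac12\|y-x\|^2:y\in C\Big\}.$$

Anh [1] adds a second auxiliary problem and obtains

$$Tx=\arg\min\Big\{\nu\xi f(Sx,y)+\tfrac12\|y-x\|^2:y\in H_x\Big\}.$$

Here $H_x=\{w:\langle x-\xi w_x-Sx,w-Sx\rangle\le\gamma\|x-Sx\|^2\}$, and $w_x\in\partial f(x,\cdot)(Sx)$ satisfies the optimality condition for $Sx$. For suitable parameters the following is known; see also the survey [11].

- The mapping $T$ is strongly quasi-nonexpansive [1], and a related two-step mapping is quasi-nonexpansive [2]. Under (1.1), $T$ is quasicontractive (Lemma 2.2).
- The mapping $S$ is contractive if (1.1) holds and (1.2) is replaced by the *strong* Lipschitz-type condition of Hai [8].

The introduction of [1] quotes the second fact under (1.2), whereas Remark 2.4 there gives Hai's hypothesis. The difference matters. Take $C=\mathcal H$ and

$$f(x,y)=\langle x,y-x\rangle+a(x)\|y-x\|^2,$$

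with $a:\mathcal H\to[0,1/4]$ continuous. Then (1.1) and (1.2) hold, but $Sx=x-\xi x/(1+2\xi a(x))$ is as irregular as $a$. The resolvent [5] is contractive, but evaluating it means solving another equilibrium problem.

Since passing from $S$ to $T$ gains quasi-nonexpansiveness, it is natural to ask whether further auxiliary problems can gain contractivity under (1.1) and (1.2) alone. We answer this for deterministic measurable rules that read a bounded number of sections $f(q,\cdot)$, with estimates uniform in $f$ and with $\mu<2\sqrt{c_1c_2}$.

*First*, let $C=\mathcal H$ be infinite-dimensional. Then no such rule is a contraction fixing the solution. Even equicontinuity is incompatible with any uniform reduction of the distance to the solution (Theorem 3.6). *Second*, in finite dimension we build from $T$ a solution mapping with any prescribed contraction constant, for any $C$ and without Hai's condition (Theorem 4.1).

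The closest negative results that we know concern particular methods. These are Runge's two-stage method [15], the extragradient operator [7] and Nesterov's method [3]. They treat Lipschitz operators, for which a forward step is contractive as soon as the operator is strongly monotone. The obstruction found here is specific to bifunctions and applies to all rules at once.

Its source is as follows. Condition (1.2) tolerates changes of $f(q,y)$ of order $\|y-q\|^2$, much like the inexact oracle of [6]. A continuous rule therefore cannot rely on the section away from $q$. A kink close to $q$ changes the slope at $q$ abruptly, so the rule cannot rely on that slope either. Both arguments need nearby starting points to produce different query points. A grid prevents this in finite dimension, and we show that nothing prevents it in high dimension.

The proof uses a resisting oracle in the sense of [12]. Lemma 3.4 is a Cramér–Rao type estimate, with the inverse-variance weights familiar from feedback coding [16]. The dependence on dimension is reminiscent of the nonexistence of Lipschitz selections of convex sets [13], which we do not use.

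Section 2 contains the definitions and an interpolation lemma. Section 3 proves the negative result, and Section 4 gives the construction in $\mathbb R^d$.

## 2 Solution Mappings

Fix positive $\mu,c_1,c_2$ with $\mu<2\sqrt{c_1c_2}$, and put $c=\max\{c_1,c_2\}$. Taking $z=x$ in (1.2) shows that $\mu\le c_1+c_2$ is necessary. Thus, for $c_1=c_2$, we exclude only a boundary case.

Let $\mathcal B$ be the class of continuous bifunctions $f$ such that $f(x,x)=0$, each $f(x,\cdot)$ is convex, (1.1) and (1.2) hold, and $\mathrm{EPs}(C,f)$ has a solution. By (1.1) the solution is unique, and we denote it by $x_f$.

Let $\mathcal X$ be the set of continuous convex functions on $\mathcal H$, with the $\sigma$-algebra generated by point evaluations.

**Definition 2.1** An *$n$-stage scheme* is a family of measurable maps $Q_j:\mathcal H\times\mathcal X^{j-1}\to\mathcal H$, $j=1,\dots,n+1$. For $f\in\mathcal B$ it defines a mapping $R_f$ by

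$$q_j=Q_j\big(x,f(q_1,\cdot),\dots,f(q_{j-1},\cdot)\big),\qquad R_fx=q_{n+1}.$$

Each stage reveals a whole section, so any number of auxiliary problems involving that section can be solved. The mapping $S$ has one stage. The mapping $T$ has two, with a measurable choice of $w_x$ such as the admissible one of least norm. Finitely many steps of an inertial, anchored or adaptive method also form a scheme, provided the number of sections read is bounded.

**Lemma 2.2** *Let $\xi=1/(8c)$, $\gamma=1/8$ and $\nu=1/2$. Then*

$$\|Tx-x_f\|^2\le\Big(1-\frac{\mu}{16c}\Big)\|x-x_f\|^2,\quad\forall f\in\mathcal B,\ x\in\mathcal H.$$

*Proof* By [1, Lemma 2.1], condition (1.2) implies, for all $t\in C$,

$$\begin{aligned}\|Tx-t\|^2\le{}&\|x-t\|^2-(1-\nu)\|x-Tx\|^2-\nu(1-2\gamma-2\xi c_1)\|x-Sx\|^2\\&-\nu(1-2\xi c_2)\|Tx-Sx\|^2+2\nu\xi f(Sx,t).\end{aligned}$$

Take $t=x_f$. By (1.1), $f(Sx,x_f)\le-\mu\|Sx-x_f\|^2$. Since $\mu\le2c$, the right side is at most

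$$\|x-x_f\|^2-\frac\mu{8c}\big(\|x-Sx\|^2+\|Sx-x_f\|^2\big).$$

The bracket is at least $\frac12\|x-x_f\|^2$. □

For the rest of this section let $C=\mathcal H$. Dividing all bifunctions by a constant, we may assume $\mu<1<2\sqrt{c_1c_2}$. Fix $\varepsilon\in(0,1/14]$ with

$$\mu\le1-10\varepsilon,\qquad \min\{c_1,c_2\}>10\varepsilon,\qquad4(c_1-10\varepsilon)(c_2-10\varepsilon)\ge1.\tag{2.1}$$

A *model* is a pair $(q,h)$, where $q\in\mathcal H$ and $h$ is convex and Lipschitz on $\mathcal H$. Its *answer* is the function

$$y\mapsto\langle q,y-q\rangle+h(y)-h(q)+3\varepsilon\|y-q\|^2.\tag{2.2}$$

For two models $(q,h)$ and $(q',h')$ write

$$\ell=\|q-q'\|,\qquad\Theta(y)=\|y-q\|^2+\|y-q'\|^2\ge\ell^2/2.$$

They are *$\lambda$-compatible* if $|h-h'-a|\le\lambda\Theta$ for some constant $a$, and if $h-h'$ is constant when $\ell=0$. Since $\ell\|y-q\|\le2\Theta(y)$, they are $(2\lambda_1+\lambda_2)$-compatible whenever

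$$h-h'=g_1+g_2,\qquad\operatorname{Lip}(g_1)\le\lambda_1\ell,\qquad|g_2|\le\lambda_2\Theta,\tag{2.3}$$

with $g_2=0$ if $\ell=0$.

**Lemma 2.3** *Let $(q_i,h_i)$, $i=1,\dots,m$, be pairwise $7^{-m}\varepsilon$-compatible. Then there is $f\in\mathcal B$ such that $f(q_i,\cdot)$ is the answer of $(q_i,h_i)$ for each $i$. Moreover, if $\|Z\|\le2$ and $\operatorname{Lip}(h_i+\langle q_i+Z,\cdot\rangle)\le\varepsilon$, then*

$$\|x_f-q_i-Z\|\le8\sqrt\varepsilon.\tag{2.4}$$

*Proof* We may assume that the $q_i$ are distinct. Put $\lambda=7^{-m}\varepsilon$ and $d_i(y)=\|y-q_i\|$.

For $j=2,\dots,m$ in turn, let $q_p$ be a nearest predecessor of $q_j$, and add a constant to $h_j$ so that $|h_j-h_p|\le\lambda(d_j^2+d_p^2)$. For $i<j$ we have $d_p\le2d_j+d_i$, and hence $d_p^2\le5(d_i^2+d_j^2)$. Induction gives $|h_j-h_i|\le7^j\lambda(d_i^2+d_j^2)$. Thus $|h_j-h_i|\le\varepsilon(d_i^2+d_j^2)$ for all $i,j$.

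Set $\Phi=\max_i(h_i-\varepsilon d_i^2)$. Then $\Phi+\varepsilon\|\cdot\|^2$ is convex and $|\Phi-h_i|\le\varepsilon d_i^2$. Define

$$h_{i,z}(y)=\max\big\{\Phi(y)-2\varepsilon\|y-z\|^2,\ h_i(y)-2\varepsilon\|z-q_i\|^2\big\}.$$

Then $h_{i,q_i}=h_i$, the function $h_{i,z}+3\varepsilon\|\cdot-z\|^2$ is convex, and $|h_{i,z}(y)-\Phi(y)|\le2\varepsilon\|y-z\|^2$. Take a continuous partition of unity $(\chi_i)$ with $\chi_i(q_i)=1$, and put

$$f(z,y)=\langle z,y-z\rangle+\sum_i\chi_i(z)h_{i,z}(y)-\Phi(z)+3\varepsilon\|y-z\|^2.$$

This bifunction is continuous, is convex in $y$, and has the required sections. Moreover,

$$f(z,y)=\langle z,y-z\rangle+\Phi(y)-\Phi(z)+e(z,y),\qquad0\le e(z,y)\le5\varepsilon\|y-z\|^2.\tag{2.5}$$

It follows that $f(z,y)+f(y,z)\le-(1-10\varepsilon)\|y-z\|^2$ and

$$f(x,y)+f(y,z)-f(x,z)\ge\langle x-y,y-z\rangle-10\varepsilon\big(\|x-y\|^2+\|y-z\|^2\big).$$

By (2.1), conditions (1.1) and (1.2) hold.

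Let $x^*$ minimize the strongly convex function $\Psi=\frac12\|\cdot\|^2+\Phi$. By (2.5), $f(x^*,y)\ge-\frac12\|y-x^*\|^2$. Since $f(x^*,\cdot)$ is convex and vanishes at $x^*$, it is nonnegative. Hence $f\in\mathcal B$ and $x_f=x^*$.

Under the last hypothesis of the lemma, $\Psi(q_i+u)$ equals a constant plus $\frac12\|u-Z\|^2$, up to an error of at most $\varepsilon(\|u\|+\|u\|^2)$. Compare $u=x_f-q_i$ with $u=Z$. For $t=\|x_f-q_i-Z\|$ this gives $\frac12t^2\le\varepsilon(12+5t+t^2)$, and so $t^2\le58\varepsilon$. □

Finally, fix a $d$-dimensional subspace of $\mathcal H$. A *normal vector* is a centered Gaussian vector in this subspace with covariance $d^{-1}\mathrm{Id}$. If $W$ is normal and $\phi$ is a random vector in $\mathcal H$ independent of $W$, then

$$\big|\|W\|-1\big|\le d^{-1/4},\qquad|\langle W,\phi\rangle|\le d^{-1/4}\|\phi\|\tag{2.6}$$

fail with probability decaying faster than any power of $d$. Polynomially many such estimates may therefore be used simultaneously. A linear combination of independent normal vectors is a multiple of a normal vector. It is independent of any family of such combinations whose coefficient vectors are orthogonal to its own.

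## 3 Resisting Oracle Algorithm

Let $C=\mathcal H$ and $0\le\theta<D$. Let $\omega$ be a modulus of continuity, that is, a nondecreasing function with $\omega(t)\to0$ as $t\downarrow0$. Consider the following restrictions on an $n$-stage scheme.

$(R_1)$ $\|R_fx-x_f\|\le\theta$ for all $f\in\mathcal B$ and $x\in B(x_f,D)$.

$(R_2)$ $\|R_fx-R_fy\|\le\omega(\|x-y\|)$ for all $f\in\mathcal B$ and $x,y\in B(x_f,D)$.

We suppose that, for arbitrarily large $d$, some space of dimension at least $d$ carries such a scheme, and we derive a contradiction. The space and the scheme may depend on $d$.

The dilations $f\mapsto\lambda^2f(\cdot/\lambda,\cdot/\lambda)$ preserve $\mathcal B$, so we may assume $\theta<1<D$. After adding one stage and renaming $n$, we may also assume $q_1=x$. The following parameters do not depend on $d$.

$(R_3)$ The number $\varepsilon\le1/14$ satisfies (2.1) and $8\sqrt\varepsilon<\min\{D-1,(1-\theta)/4\}$. Put

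$$\Lambda=2^{n+4},\quad\alpha=\frac{7^{-2n}\varepsilon}{16\Lambda},\quad\kappa=\Big(\frac\alpha2\Big)^n,\quad\sigma=\frac{1-\theta}{8n},\quad\bar\omega(b)=\omega(2b)+2b.$$

Starting from $\rho_1=1$, choose successively for the *levels* $k=1,\dots,n$:

$$\begin{cases}J_k=\alpha\rho_k,\\ b_k'\in(0,J_k/2)\ \text{ with }\ \bar\omega(b_k')<\sigma J_k,\\ r_k=\alpha(\kappa b_k')^2/J_k,\qquad\eta_k=\alpha r_k/J_k,\\ b_k''\in(0,b_k')\ \text{ with }\ \bar\omega(b_k'')<\eta_k\sigma J_k,\\ \rho_{k+1}=\kappa b_k''/(4n).\end{cases}$$

In particular, $n\rho_{k+1}\le\rho_k/4$.

The *tape* $\mathbf Z$ consists of independent normal vectors

$$Z_*,\quad Z,\quad Z_j,\quad Z_{j,k},\quad G_{j,k,l}\qquad(1\le j,k\le n,\ 0\le l\le d).$$

A *pattern* is a deterministic list of the following choices. Index $1$ is *near* and *owns* all levels. Each $j\in\{2,\dots,n\}$ has a parent $p(j)<j$ and is of one of three kinds:

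- (a) $p(j)$ and $j$ are both near, and $j$ owns a specified set of levels;
- (b) $p(j)$ is near, $j$ is *far*, and a number $s_j>0$ is specified;
- (c) $p(j)$ and $j$ are both far.

For near $j$, let $o_k(j)$ be the first of $j,p(j),p(p(j)),\dots$ that owns level $k$.

---

**Algorithm 1** Resisting oracle.

Given a pattern and a tape, start the scheme at $x=dZ_*$, with $j=1$.

*Step 1.* Let $q_j$ be the point requested by the scheme. For $k=1,\dots,n$ put

$$\Gamma_{j,k}(y)=J_k\max_{0\le l\le d}\big\{\langle Z_{j,k}+G_{j,k,l},\,y-q_j\rangle-r_k\mathbf 1_{\{l\ne0\}}\big\}.$$

*Step 2.* Define

$$h_j=\begin{cases}-\langle x+Z,\cdot\rangle+\sum_{k=1}^n\Gamma_{o_k(j),k}&\text{if $j$ is near},\\-\langle x+s_jZ_j,\cdot\rangle&\text{if $j$ is of kind (b)},\\h_{p(j)}&\text{if $j$ is of kind (c)}.\end{cases}$$

*Step 3.* Give the scheme the answer (2.2) of $(q_j,h_j)$. If $j<n$, increase $j$ by one and go to Step 1. Otherwise record the output $q_{n+1}$ and put $\psi=q_{n+1}-x$.

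---

The algorithm is defined for every tape, whether or not its answers come from a bifunction. Below, $d\to\infty$ along a subsequence, and $o(1)$ denotes a quantity bounded by a deterministic null sequence. A statement holds *asymptotically on* an event if the probability that the event occurs and the statement fails tends to zero.

**Lemma 3.1** *Along a subsequence there are a pattern, in which only the $s_j$ depend on $d$, a constant $K$, and events $E$ with $\inf_d\mathbb P(E)>0$, on which the following hold.*

(i) *Every tape vector has norm $1+o(1)$.*

(ii) *The point $q_{p(j)}$ is a nearest predecessor of $q_j$. We write $t_j=\|q_j-q_{p(j)}\|$.*

(iii) *For $j$ of kind* (a)*, $t_j\le K$, and the set $\{k\le n+1:t_j>\rho_k\}$ depends neither on the tape nor on $d$. The index $j$ owns level $k$ exactly when $t_j>\rho_k$.*

(iv) *For $j$ of kind* (b)*, $s_j\to\infty$ and $s_j\le\alpha t_j$.*

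*Proof* Start with the event in (i), using (2.6), and proceed by induction on $j$. The point $q_j$ involves only the earlier entries of the pattern. Passing to a subsequence and a subevent, we fix the index $p(j)$ of a nearest predecessor. If $p(j)$ is far, assign kind (c).

Let $p(j)$ be near, and let $E$ be the current event. If $\limsup\mathbb P(E\cap\{t_j\le K\})>0$ for some $K$, assign kind (a), and fix the set in (iii) by the pigeonhole principle. Otherwise there are $K_d\to\infty$ with $\mathbb P(E\cap\{t_j\le K_d\})\to0$. Then assign kind (b), put $s_j=\alpha K_d$, and restrict to $\{t_j>K_d\}$. □

**Lemma 3.2** *On $E$, for large $d$,*

$$\operatorname{Lip}(h_i-h_j)\le\Lambda\alpha\|q_i-q_j\|,\quad\forall i,j\le n,\tag{3.1}$$

$$\|\psi\|\le3,\qquad\langle\psi,Z\rangle\ge(1-\theta)/2.\tag{3.2}$$

*Proof* We have $\operatorname{Lip}(\Gamma_{j,k})\le4\alpha\rho_k$. We first check that $\operatorname{Lip}(h_j-h_{p(j)})\le16\alpha t_j$.

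For kind (a), the two functions differ only at levels with $\rho_k<t_j$, and these $\rho_k$ sum to at most $2t_j$. For kind (b), the constant is at most $2s_j+2+8\alpha$, which suffices by Lemma 3.1(iv). For kind (c) it is zero.

For $i<j$ we have $t_j\le\|q_j-q_i\|$ and $\|q_{p(j)}-q_i\|\le2\|q_j-q_i\|$. Induction on $j$ gives

$$\operatorname{Lip}(h_j-h_i)\le16\alpha(2^{j-1}-1)\|q_j-q_i\|,$$

which proves (3.1).

By (2.3) and Lemma 2.3, some $f\in\mathcal B$ gives all $n$ answers, so $R_fx=x+\psi$. Since $\operatorname{Lip}(h_1+\langle x+Z,\cdot\rangle)\le8\alpha\le\varepsilon$, estimate (2.4) yields $\|x_f-x-Z\|\le8\sqrt\varepsilon$. Hence $x\in B(x_f,D)$, and $(R_1)$ gives $\|\psi-Z\|\le\theta+(1-\theta)/4$. As $\|Z\|=1+o(1)$, (3.2) follows. □

There are at most $n-1$ indices of kind (a). Hence there is a level $k$ such that none of their distances $t_j$ lies in $(\rho_{k+1},\rho_k]$. **We fix this $k$** and write $J,r,\eta$ for $J_k,r_k,\eta_k$.

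Let $N$ be the set of near indices that own level $k$. The *group* of $j\in N$ consists of the near indices $i$ with $o_k(i)=j$. The far indices form one further group. On $E$, for large $d$,

$$\begin{aligned}&\|q_i-q_j\|\le n\rho_{k+1}&&\text{if $i$ is in the group of $j\in N$},\\&\|q_i-q_j\|\ge\rho_k/2&&\text{if $i$ and $j$ are in different groups}.\end{aligned}\tag{3.3}$$

The first line follows from the choice of $k$. For $i<j$ in $N$ we have $\|q_i-q_j\|\ge t_j>\rho_k$, which gives the second line for near indices. Near points lie within $nK$ of $x$. Far points have $\|q_j-x\|\to\infty$, because $\|q_j-x\|\ge t_j$ for kind (b) and $\|q_j-x\|\ge\frac12\|q_{p(j)}-x\|$ for kind (c). This proves (3.3).

**Lemma 3.3** *For $j\in N\cup\{n+1\}$ put $\Xi_j=Z+J^{-1}\sum_{i\in N,\,i<j}Z_{i,k}$. Asymptotically on $E$,*

$$\langle q_j-x,\Xi_j\rangle=o(1).\tag{3.4}$$

*Consequently, along a subsequence there are an index $e\in N$ and events $E'\subset E$ with $\inf_d\mathbb P(E')>0$ such that one fixed alternative below holds throughout $E'$.*

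*Case 1.* $\langle\psi,G_{e,k,0}\rangle\le-\sigma J$.

*Case 2.* $\langle\psi,Z_{e,k}-G_{e,k,0}\rangle\le-\sigma J$.

*Proof* An answer does not change when a constant is added to $h_i$. Hence the answers before stage $j$ involve $Z$ and the vectors $Z_{i,k}$ only through the differences $Z-JZ_{i,k}$ with $i\in N$, $i<j$. The vector $\Xi_j$ is independent of these differences and of the remaining tape vectors, taken jointly. It is therefore independent of $q_j-x$, which is bounded on $E$. Now (2.6) gives (3.4).

For $j=n+1$, estimates (3.2) and (3.4) give $\sum_{i\in N}\langle\psi,Z_{i,k}\rangle\le-2n\sigma J$ asymptotically on $E$. Some term of this sum is at most $-2\sigma J$. Split that term as in the two cases and apply the pigeonhole principle. □

We now couple several runs. Put $b=b_k'$ in Case 1 and $b=b_k''$ in Case 2. For $j\in N$ define recursively

$$v_j=\Big(b^{-2}+\sum_{i\in N,\,i<j}b_i^{-2}\Big)^{-1/2},\qquad b_j=\alpha v_j.$$

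From one element of $N$ to the next, $v_j$ is multiplied by $\alpha/\sqrt{1+\alpha^2}$. Thus $\kappa b\le v_j\le b$.

Define real coefficient vectors $u_\tau$, indexed by the tape coordinates, for $\tau\in\{0\}\cup N\cup\{n+1\}$ by

$$\begin{aligned}u_0\cdot\mathbf Z&=b\Big(Z_*/d-Z-\sum_{j\text{ of kind (b)}}Z_j/s_j\Big),\\u_j\cdot\mathbf Z&=-(b_j/J)Z_{j,k}\qquad(j\in N),\\u_{n+1}\cdot\mathbf Z&=\begin{cases}0&\text{in Case 1},\\\eta(Z_{e,k}-G_{e,k,0})&\text{in Case 2}.\end{cases}\end{aligned}$$

By $(R_3)$, $\sum_\tau|u_\tau|^2\le1$ for large $d$. Hence there is a family $\bar{\mathbf Z}$ of linear combinations of independent normal vectors whose coefficient covariance matrix is $I-\sum_\tau u_\tau u_\tau^{\top}$.

By Ramsey's theorem [14], choose $M$ so that every coloring of the pairs in $\{1,\dots,M\}$ with $2^{n^2}$ colors has a monochromatic triple. With new independent normal vectors $W_\tau^a$, put

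$$\mathbf Z^a=\bar{\mathbf Z}+\sum_\tau u_\tau W_\tau^a,\qquad a=1,\dots,M.$$

In Case 1, also permute the $d+1$ vectors $G_{e,k,l}$ of each copy by an independent uniform permutation.

Each $\mathbf Z^a$ has the law of the tape, and the copies are independent and identically distributed given $\bar{\mathbf Z}$. Let $\mathcal E$ be the event that $E'$ occurs for all copies. By Jensen's inequality,

$$\mathbb P(\mathcal E)\ge\mathbb P(E')^M.\tag{3.5}$$

Run Algorithm 1 on each copy. For $a\ne a'$ write $\Delta\phi=\phi^a-\phi^{a'}$. By construction $\Delta x=b\,\Delta W_0$, while $x+Z$ and the functions $h_j$ with $j$ far are the same in all copies.

Both $W_\tau^{a'}$ and $W_\tau^a-u_\tau\cdot\mathbf Z^a$ are independent of $\mathbf Z^a$. So, if $\phi$ is a vector-valued function of the tape that is bounded on $E$ uniformly in $d$, then (2.6) gives

$$\langle\Delta\phi,\Delta W_\tau\rangle=\langle\phi^a,u_\tau\cdot\mathbf Z^a\rangle+\langle\phi^{a'},u_\tau\cdot\mathbf Z^{a'}\rangle+o(1)\tag{3.6}$$

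asymptotically on $\mathcal E$. Since $M$ is fixed, such estimates hold for all pairs of copies simultaneously.

**Lemma 3.4** *Asymptotically on $\mathcal E$, we have $\|\Delta q_j\|\ge v_j$ for all $j\in N$ and all $a\ne a'$.*

*Proof* Put $w=\Delta W_0/b+\sum_{i\in N,\,i<j}\Delta W_i/b_i$. By (2.6),

$$\|w\|=\sqrt2/v_j+o(1),\qquad\langle\Delta x,w\rangle=2+o(1).$$

The corresponding combination of tape vectors is

$$\Big(u_0/b+\sum_{i\in N,\,i<j}u_i/b_i\Big)\cdot\mathbf Z=-\Xi_j+Z_*/d-\sum_{i\text{ of kind (b)}}Z_i/s_i=-\Xi_j+o(1).$$

Apply (3.6) to $\phi=q_j-x$ and use (3.4). This gives $\langle\Delta q_j-\Delta x,w\rangle=o(1)$. Hence $\langle\Delta q_j,w\rangle=2+o(1)$, and $\|\Delta q_j\|\ge\sqrt2\,v_j-o(1)$. □

**Lemma 3.5** *Asymptotically on $\mathcal E$, there are copies $a\ne a'$ whose $2n$ models are pairwise $16\Lambda\alpha$-compatible.*

*Proof* Put $\ell_{ij}=\min_a\|q_i^a-q_j^a\|$. Color each pair $a<a'$ by the set of ordered pairs $(i,j)$ with $\|q_i^a-q_j^{a'}\|<\ell_{ij}/3$. Let $a<a'<a''$ be monochromatic. If $(i,j)$ belonged to their common color, then

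$$\|q_i^{a'}-q_j^{a'}\|\le\|q_i^{a'}-q_j^{a''}\|+\|q_j^{a''}-q_i^a\|+\|q_i^a-q_j^{a'}\|<\ell_{ij},$$

which is impossible. So the color is empty, and for this pair $a,a'$,

$$\|q_i^a-q_j^{a'}\|\ge\ell_{ij}/3,\quad\forall i,j\le n.\tag{3.7}$$

For near $i$, the vectors $Z_{i,k'}$ and $G_{i,k',l}$ of all copies and levels are independent of the points $q_i$ of all copies. Indeed, those points use only $Z_*$, $Z$ and coordinates with first index below $i$, and the coupling does not link these to the coordinates of $i$. Also, $\|\Delta q_i\|$ is bounded on $\mathcal E$.

By (2.6), moving the center of $\Gamma_{i,k'}$ from the point $q_i$ of one copy to that of another therefore changes the function by $o(1)$, uniformly in $y$. At levels $k'\ne k$ the copies have the same tape vectors. Thus, for any two copies and any near $i$,

$$\Delta h_i=\Delta\Gamma_{o_k(i),k}+o(1)\ \text{ uniformly on }\mathcal H,\qquad\operatorname{Lip}(\Delta\Gamma_{o_k(i),k})\le8\alpha\rho_k.\tag{3.8}$$

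Two models of the same copy are compatible by (3.1) and (2.3). It remains to consider $(q_i^a,h_i^a)$ and $(q_{i'}^{a'},h_{i'}^{a'})$. Let $\ell$ and $\Theta$ refer to this pair.

*Both indices are far.* The two functions do not depend on the copy. Apply (3.1) in a copy attaining $\ell_{ii'}$, and then (3.7). This gives $\operatorname{Lip}(h_i^a-h_{i'}^{a'})\le3\Lambda\alpha\ell$, so (2.3) applies.

*The indices are in different groups.* By (3.3) and (3.7), $\ell\ge\ell_{ii'}/3\ge\rho_k/6$. Pass through a copy attaining $\ell_{ii'}$, using (3.1) and (3.8). Up to a uniform $o(1)$, the function $h_i^a-h_{i'}^{a'}$ has Lipschitz constant at most

$$16\alpha\rho_k+\Lambda\alpha\ell_{ii'}\le6\Lambda\alpha\ell.$$

Since $\Theta\ge\rho_k^2/72$, criterion (2.3) gives $(12\Lambda\alpha+o(1))$-compatibility.

*Both indices are in the group of $j\in N$.* By Lemma 3.4, (3.3) and $(R_3)$,

$$\ell\ge v_j-2n\rho_{k+1}\ge v_j/2\ge2n\rho_{k+1}.$$

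By (3.1), replacing $h_i^a-h_{i'}^{a'}$ with $\Delta h_j$ therefore costs a function with Lipschitz constant at most $\Lambda\alpha\ell$. Center both level-$k$ terms at $q_j^a$ and put $z=y-q_j^a$. By (3.8),

$$\Delta h_j(y)=-b_j\langle\Delta W_j,z\rangle+g(z)+o(1),$$

where $g$ is the part of $\Delta\Gamma_{j,k}$ caused by the permutations or by $u_{n+1}$. The linear term has Lipschitz constant at most $2b_j\le4\alpha\ell$. If $j\ne e$, then $g=0$. Let $j=e$.

In Case 1 the two maxima are taken over the same slopes, and only the position of the offset $r$ differs. Hence

$$|g|\le Jr=\alpha(\kappa b)^2\le\alpha v_j^2\le8\alpha\Theta.$$

In Case 2, $g$ is a difference of two maxima. Their terms with $l=0$ coincide, and their other terms differ by $J\eta\langle\Delta W_{n+1},z\rangle$. So $|g(z)|\le2J\eta\|z\|$. For $\|z\|\le r/4$, the term with $l=0$ attains both maxima, and $g(z)=0$. Therefore, for all $z$,

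$$|g(z)|\le\frac{8J\eta}{r}\|z\|^2=8\alpha\|z\|^2\le16\alpha\big(\|y-q_i^a\|^2+\ell^2/4\big)\le24\alpha\Theta(y).$$

In either case $\Theta\ge v_j^2/8$, and (2.3) gives $((2\Lambda+32)\alpha+o(1))$-compatibility. □

**Theorem 3.6** *Let $0<\mu<2\sqrt{c_1c_2}$, $n\ge1$ and $0\le\theta<D$, and let $\omega$ be a modulus of continuity. There is $d_0$, depending only on these data, with the following property. If $C=\mathcal H$ has dimension at least $d_0$, in particular if it is infinite-dimensional, then no $n$-stage scheme satisfies both $(R_1)$ and $(R_2)$.*

*Proof* Otherwise the preceding construction applies. By (3.5), for large $d$ there is an outcome in $\mathcal E$ for which all the asymptotic estimates hold, including those used below. Take the copies $a,a'$ of Lemma 3.5.

Since $16\Lambda\alpha=7^{-2n}\varepsilon$, Lemma 2.3 provides a single $f\in\mathcal B$ that gives the answers of both runs. By induction over the stages, $R_fx^a=x^a+\psi^a$ and $R_fx^{a'}=x^{a'}+\psi^{a'}$. By (2.4), both starting points belong to $B(x_f,D)$. As $\|\Delta x\|\le2b$, restriction $(R_2)$ yields

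$$\|\Delta\psi\|\le\bar\omega(b).\tag{3.9}$$

*Case 1.* Write $G_l$, $0\le l\le d$, for the vectors $G_{e,k,l}$ before permutation. By (2.6), their Gram matrix has diagonal entries $1+o(1)$ and off-diagonal entries $o(1)$, so its operator norm is $o(d)$. Hence

$$\frac1{d+1}\sum_l\langle\psi^a,G_l\rangle^2=o(1).$$

Given everything except the permutation of copy $a'$, the vector $G_{e,k,0}^{a'}$ is uniformly distributed among the $G_l$. By Markov's inequality, $\langle\psi^a,G_{e,k,0}^{a'}\rangle=o(1)$ asymptotically on $\mathcal E$, for every ordered pair of distinct copies. Thus

$$\langle\Delta\psi,\Delta G_{e,k,0}\rangle=\langle\psi^a,G_{e,k,0}^a\rangle+\langle\psi^{a'},G_{e,k,0}^{a'}\rangle+o(1)\le-2\sigma J+o(1).$$

Since $\|\Delta G_{e,k,0}\|\le2+o(1)$, we obtain $\|\Delta\psi\|\ge\sigma J-o(1)$. This contradicts (3.9), because $\bar\omega(b_k')<\sigma J$.

*Case 2.* By (3.6) with $\phi=\psi$ and $\tau=n+1$,

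$$\langle\Delta\psi,\Delta W_{n+1}\rangle\le-2\eta\sigma J+o(1).$$

Hence $\|\Delta\psi\|\ge\eta\sigma J-o(1)$. This contradicts (3.9), because $\bar\omega(b_k'')<\eta\sigma J$. □

**Corollary 3.7** *Let $C=\mathcal H$ be infinite-dimensional and $\mu<2\sqrt{c_1c_2}$.*

(i) *There is no scheme whose mappings $R_f$, $f\in\mathcal B$, fix $x_f$ and have a common contraction constant $\delta<1$.*

(ii) *Suppose that each $R_f$ maps $B(x_f,D)$ into itself and that $(R_2)$ holds. This is the case if the $R_f$ are nonexpansive and fix $x_f$. Then, for every $m\ge1$,*

$$\sup\big\{\|R_f^mx-x_f\|:f\in\mathcal B,\ x\in B(x_f,D)\big\}=D.$$

*Proof* For (i), apply Theorem 3.6 with $D=1$, $\theta=\delta$ and $\omega(t)=\delta t$. For (ii), the mappings $R_f^m$ form an $mn$-stage scheme that satisfies $(R_2)$ with the $m$-fold composite of $\omega$. □

**Remark 3.8** The bifunctions used in the proof have the form (2.5), with $\varepsilon$ as small as we wish. Without the term $e(z,y)$, the mapping $S$ with $\xi=1$ returns the exact solution from every starting point. The obstruction is thus caused by an arbitrarily small perturbation of the kind that (1.2) permits.

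## 4 Contractive Solution Mappings in Finite Dimension

We return to an arbitrary nonempty closed convex set $C$. The idea is to evaluate a power of $T$ only at grid points, which do not move with $x$, and to interpolate.

**Theorem 4.1** *Let $\mathcal H=\mathbb R^d$, $\delta\in(0,1)$ and $m=\lceil(32c/\mu)\ln(500d/\delta)\rceil$. There is a scheme with $2m(4d+5)$ stages such that, for every $f\in\mathcal B$,*

$$R_fx_f=x_f,\qquad\|R_fx-R_fy\|\le\delta\|x-y\|,\quad\forall x,y\in\mathbb R^d.$$

*Proof* Put $U=T^m$, with the parameters of Lemma 2.2. Then $\|Ux-x_f\|\le\vartheta\|x-x_f\|$, where $\vartheta=\delta/(500d)$.

Let $\lambda_v$, $v\in\mathbb Z^d$, be the barycentric coordinate functions of Kuhn's triangulation [9]. Its simplices have diameter $\sqrt d$. On each simplex the coordinates are the successive differences of $1$, the ordered coordinates within the unit cube, and $0$. Hence $\sum_v|\lambda_v(x)-\lambda_v(y)|\le2\sqrt d\,\|x-y\|$ there.

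For $k\in\mathbb Z$ and $h=2^k$ define

$$P_k(x)=\sum_v\lambda_v(x/h)\,U(hv).$$

Write $r=\|x-x_f\|$ and $\operatorname{lip}g(x)=\limsup_{y\to x}\|g(y)-g(x)\|/\|y-x\|$. Then

$$\|P_k(x)-x_f\|\le\vartheta(r+\sqrt d\,h),\qquad\operatorname{lip}P_k(x)\le\frac{2\sqrt d}{h}\,\vartheta(r+\sqrt d\,h).\tag{4.1}$$

In particular, $\|x-P_k(x)\|$ differs from $r$ by at most $(r+h)/100$.

Let $\varphi$ be the piecewise linear function that equals $1$ on $[2,7]$ and $0$ outside $[1,8]$. Put $\varphi_k(x)=\varphi(\|x-P_k(x)\|/2^k)$. For $x\ne x_f$, the function $\varphi_k$ vanishes near $x$ unless $0.9\le r/h\le9$, which leaves at most four values of $k$. If $3\le r/h<6$, then $\varphi_k(x)=1$. So $\sum_k\varphi_k(x)\ge1$, and we may define

$$R_fx=\frac{\sum_k\varphi_k(x)P_k(x)}{\sum_k\varphi_k(x)}\quad(x\ne x_f),\qquad R_fx_f=x_f.$$

For the at most four relevant values of $k$, (4.1) gives

$$\|P_k(x)-x_f\|\le3\vartheta\sqrt d\,r,\qquad\operatorname{lip}P_k(x)\le20\vartheta d\le1,\qquad\operatorname{lip}\varphi_k(x)\le\frac2h\le\frac{18}r.$$

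Consequently $\|R_fx-x_f\|\le3\vartheta\sqrt d\,r$, so $\operatorname{lip}R_f(x_f)\le\delta$. For $x\ne x_f$, with $k$ ranging over the relevant values,

$$\operatorname{lip}R_f(x)\le\max_k\operatorname{lip}P_k(x)+\sum_k\operatorname{lip}\varphi_k(x)\,\|P_k(x)-R_fx\|\le20\vartheta d+432\vartheta\sqrt d\le\delta.$$

A mapping on $\mathbb R^d$ whose pointwise Lipschitz constant is everywhere at most $\delta$ is $\delta$-Lipschitz.

To compute $R_fx$, first find $\tilde r=\|x-Ux\|$, which lies in $[0.99r,1.01r]$. If $\tilde r=0$, return $x$. Otherwise only the at most four integers $k$ with $0.8\le\tilde r/2^k\le10$ can contribute. Each needs $d+1$ evaluations of $U$. This makes at most $4d+5$ evaluations in all, each with $2m$ stages. □

**Conclusions** For unconstrained problems with $\mu<2\sqrt{c_1c_2}$, a deterministic scheme with boundedly many stages can be a uniform contraction fixing the solution on the class $\mathcal B$ if and only if the space is finite-dimensional. In infinite dimension, uniform quasicontraction, which $T$ achieves with two stages, cannot be combined with any common modulus of continuity. Our proof shows that the number of stages needed for a given contraction constant tends to infinity with the dimension, but it gives no rate. It does not cover randomized rules, or moduli of continuity that depend on the individual bifunction.
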